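# A SHORT PROOF OF A SECOND-ORDER SENSITIVITY THEOREM IN CONVEX SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Ward proved that the second-order contingent derivative of the perturbation map takes its values among the minimal points of the derivative of the feasible map. Their theorem concerns finite-dimensional problems with a convex epigraph and a second-order derivable graph, at an interior parameter and a normally minimal point. We prove it with one supporting hyperplane and one convex combination. The proof also applies in normed spaces when the epigraph has interior points. As a complement, we prove the reverse inclusion directly, under domination together with compactness or convexity assumptions.

*2020 Mathematics Subject Classification.* 90C29, 90C31, 49J53.

*Key words and phrases.* Perturbation map, second-order contingent derivative, normally minimal point, convex epigraph.

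## 1. Introduction

When the data of a vector optimization problem change, a whole set of optimal values moves. Sensitivity analysis describes this motion through derivatives of set-valued maps. A typical problem is

$$\operatorname{Min}_C f(w,x)\quad\text{subject to } w\in H(x),$$

where $x$ is a parameter and $C$ is an ordering cone. Its attainable values form the set

$$G(x)=\{f(w,x)\mid w\in H(x)\},\tag{1.1}$$

and its optimal values are given by the perturbation map $Q(x)=\operatorname{Min}_C G(x)$. One wants to know when differentiation commutes with taking minimal points.

The first-order theory goes back to Tanino [10], [11] and was continued by Shi [9]. Second-order results were obtained by Wang and Li [12] and by Khan and Ward [6]. More recently, Bao and Cao [2] have studied second-order semi-derivatives under metric regularity and uniform Henig efficiency assumptions. Our subject is the central result of [6] on convex problems, its Theorem 4.9, which states that

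$$D^2Q(\bar x,\bar y,\bar u,\bar v)(x)\subset \operatorname{Min}_C D^2G(\bar x,\bar y,\bar u,\bar v)(x).\tag{1.2}$$

It assumes that the spaces are finite dimensional, the epigraph of $G$ is convex, the graph of $G$ is second-order derivable, $\bar x$ is interior to the domain of $G$, and $\bar y$ is normally minimal.

The proof in [6] supports the epigraph at each term of a sequence of minimal points. It normalizes the functionals, extracts a convergent subsequence, invokes the lower semicontinuity of convex set-valued maps, and passes to the limit in three inequalities. Our proof needs neither the sequence of functionals nor lower semicontinuity. Normal minimality places $(\bar x,\bar y+c)$ in the interior of the epigraph for every nonzero $c\in C$. If (1.2) failed, a point of the graph of $Q$ would lie strictly between a point of the epigraph and an interior point, which is impossible for a minimal point.

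The last step is the classical line segment principle [7, Theorem 6.1]. Convex combinations with small weights are also a familiar device for second-order tangent sets of convex sets (see [4, Section 3.2]). Our contribution is the reduction of (1.2) to this principle.

Section 2 fixes the notation, and Section 3 contains two elementary lemmas. Section 4 proves (1.2) and its weak counterpart, and then turns to the reverse inclusions of [6, Theorems 4.5 and 4.20]. Two examples show that parts of the first of those theorems fail as printed. The whole proof of (1.2) consists of Lemma 3.1 and the proof of Theorem 4.1, and no result of [6] is used anywhere.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real normed spaces and $C\subset Y$ is a proper, pointed, closed, convex cone. For $A\subset Y$, put

$$\operatorname{Min}_C A=\{y\in A\mid A\cap(y-C)=\{y\}\},\qquad \operatorname{WMin}_C A=\{y\in A\mid A\cap(y-\operatorname{int}C)=\emptyset\}.$$

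Statements about weak minimality presuppose $\operatorname{int}C\ne\emptyset$. The set $\operatorname{PMin}_C A$ is the union of the sets $\operatorname{Min}_K A$ over all proper, pointed, closed, convex cones $K$ with $C\setminus\{0\}\subset\operatorname{int}K$. We write $A^\circ=\{\mu\in Y^*\mid \mu\le0\text{ on }A\}$.

**Definition 2.1.** Let $S$ be a subset of a normed space, and let $\bar z$ and $d$ be vectors of that space.

1. The second-order contingent set $T^2(S,\bar z,d)$ consists of the vectors $z$ such that $\bar z+t_nd+t_n^2z_n\in S$ for some $t_n\downarrow0$ and some $z_n\to z$.
2. The second-order adjacent set $A^2(S,\bar z,d)$ consists of the vectors $z$ for which such a sequence $(z_n)$ exists for every $t_n\downarrow0$.
3. If these two sets coincide, $S$ is second-order derivable at $\bar z$ in direction $d$.

The contingent cone is $T(S,\bar z)=T^2(S,\bar z,0)$.

We fix a map $G:X\rightrightarrows Y$, not necessarily of the form (1.1), a point $\bar z=(\bar x,\bar y)\in\operatorname{gph}G$, and a direction $d=(\bar u,\bar v)\in X\times Y$. The epigraph of $G$ is

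$$E=\operatorname{gph}(G+C)=\{(x,y)\mid y\in G(x)+C\}.$$

The proper, ordinary and weak perturbation maps are

$$P(x)=\operatorname{PMin}_C G(x),\qquad Q(x)=\operatorname{Min}_C G(x),\qquad R(x)=\operatorname{WMin}_C G(x).$$

**Definition 2.2.** The second-order contingent derivative of $F:X\rightrightarrows Y$ is given by

$$D^2F(x)=D^2F(\bar x,\bar y,\bar u,\bar v)(x)=\{y\mid (x,y)\in T^2(\operatorname{gph}F,\bar z,d)\}.$$

For $d=0$ this is the contingent derivative $DF(\bar x,\bar y)(x)$.

**Definition 2.3** (Tanino [11]). Suppose that $G(\bar x)+C$ is convex. A point $\bar y\in\operatorname{Min}_CG(\bar x)$ is normally $C$-minimal if

$$T(G(\bar x)+C,\bar y)^\circ\subset\operatorname{int}(C^\circ)\cup\{0\}.$$

The only outside result needed for the main theorem is the supporting hyperplane theorem. It says that if a point of a convex set is not an interior point, then some nonzero continuous linear functional attains its maximum over the set at that point. This holds for every convex set in finite dimensions [7, Corollary 11.6.1]. By the Hahn–Banach theorem, it also holds for convex sets with nonempty interior in a normed space.

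## 3. Auxiliary results

The first lemma involves no derivatives.

**Lemma 3.1.** *Let $X$ and $Y$ be finite dimensional, or let $\operatorname{int}E\ne\emptyset$. Suppose that $E$ is convex and $\bar x\in\operatorname{int}(\operatorname{dom}G)$. Then $(\bar x,\bar y+c)\in\operatorname{int}E$ in each of the following cases:*

(a) *$c\in C\setminus\{0\}$ and $\bar y$ is a normally $C$-minimal point of $G(\bar x)$;*

(b) *$c\in\operatorname{int}C$.*

*Proof.* The point $(\bar x,\bar y+c)$ lies in $E$. If it is not an interior point, there is a nonzero pair $(\lambda,\mu)\in X^*\times Y^*$ such that

$$\lambda(x-\bar x)+\mu(y-\bar y-c)\le0\quad\text{for all }(x,y)\in E.$$

Here $\mu\neq0$, since otherwise $\lambda(x-\bar x)\le 0$ for all $x$ near $\bar x$, forcing $\lambda=0$ as well. Testing with $(\bar x,\bar y)$ and $(\bar x,\bar y+2c)$ gives $\mu(c)=0$. Hence $\mu(y-\bar y)\le0$ for all $y\in G(\bar x)+C$, so $\mu$ belongs to both $T(G(\bar x)+C,\bar y)^\circ$ and $C^\circ$.

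A nonzero linear function that is nonpositive on a set is negative on its interior. In case (a) we have $\mu\in\operatorname{int}(C^\circ)$, and we apply this fact to $\nu\mapsto\nu(c)$ on $C^\circ$. In case (b) we apply it to $\mu$ on $C$. Either way $\mu(c)<0$, a contradiction. $\square$

The next fact is standard, and is used only for the first-order corollary.

**Lemma 3.2.** *If $E$ is convex, then $T^2(E,\bar z,0)=A^2(E,\bar z,0)$.*

*Proof.* Since $E$ is convex and contains $\bar z$, the sets $t^{-2}(E-\bar z)$ increase as $t\downarrow0$. If the distance from a vector to these sets tends to zero along one sequence $t_n\downarrow0$, it therefore does so along every such sequence. $\square$

## 4. Sensitivity analysis

We come to the main theorem. Its two parts contain Theorems 4.9 and 4.12 of [6], respectively.

**Theorem 4.1.** *Let $X$ and $Y$ be finite dimensional, or let $\operatorname{int}E\ne\emptyset$. Suppose that $E$ is convex, that $\bar x\in\operatorname{int}(\operatorname{dom}G)$, and that either $\operatorname{gph}G$ or $E$ is second-order derivable at $\bar z$ in direction $d$.*

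(a) *If $\bar y$ is a normally $C$-minimal point of $G(\bar x)$, then*

$$D^2Q(x)\subset\operatorname{Min}_C D^2G(x)\quad\text{for every }x\in X.$$

(b) *If $\operatorname{int}C\neq\emptyset$, then*

$$D^2R(x)\subset\operatorname{WMin}_C D^2G(x)\quad\text{for every }x\in X.$$

*Proof.* (a) Let $y\in D^2Q(x)\subset D^2G(x)$, and suppose that $y-c\in D^2G(x)$ for some $c\in C\setminus\{0\}$. Since $\operatorname{gph}G\subset E$, either derivability assumption gives $(x,y-c)\in A^2(E,\bar z,d)$. Thus, along one sequence $t_n\downarrow0$, there are points

$$\begin{aligned}
p_n&=\bar z+t_nd+t_n^2(x,y)+o(t_n^2)\in\operatorname{gph}Q,\\
q_n&=\bar z+t_nd+t_n^2(x,y-c)+o(t_n^2)\in E.
\end{aligned}$$

Prolong the segment from $q_n$ through $p_n$ to the point

$$r_n=p_n+t_n^{-2}(p_n-q_n).$$

Then $r_n\to(\bar x,\bar y+c)$, which lies in $\operatorname{int}E$ by Lemma 3.1. Fix $n$ with $r_n\in\operatorname{int}E$, and then $\varepsilon>0$ with $r_n-(0,\varepsilon c)\in E$. By convexity, $E$ contains

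$$\frac{q_n+t_n^2\bigl(r_n-(0,\varepsilon c)\bigr)}{1+t_n^2}=p_n-(0,\delta c),\qquad\text{where }\delta=\frac{\varepsilon t_n^2}{1+t_n^2}>0.$$

Writing $p_n=(a,b)$, we obtain

$$b\in G(a)+\delta c+C.\tag{4.1}$$

Since $C$ is pointed, $\delta c+C\subset C\setminus\{0\}$. So (4.1) contradicts $b\in Q(a)$.

(b) Repeat the argument with $R$ in place of $Q$ and with $c\in\operatorname{int}C$. Now $\delta c+C\subset\operatorname{int}C$, so (4.1) contradicts $b\in R(a)$. $\square$

The choice $d=0$ gives Tanino's first-order theorem.

**Corollary 4.2** ([11, Theorem 5.2]). *Let $X$ and $Y$ be finite dimensional, let $E$ be convex, and let $\bar x\in\operatorname{int}(\operatorname{dom}G)$. If $\bar y$ is a normally $C$-minimal point of $G(\bar x)$, then*

$$DQ(\bar x,\bar y)(x)\subset\operatorname{Min}_C DG(\bar x,\bar y)(x)\quad\text{for every }x\in X.$$

*Proof.* By Lemma 3.2, $E$ satisfies the derivability assumption of Theorem 4.1 when $d=0$. $\square$

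The rest of this section concerns the reverse inclusion and is independent of Theorem 4.1. We use two notions from [6], which extend first-order notions found in [3] and [1].

**Definition 4.3.** Let $F:X\rightrightarrows Y$. Both properties below refer to the fixed point $\bar z$ and direction $d$.

1. $F$ is second-order directionally compact if, whenever $t_n\downarrow0$, $(x_n)$ converges, and $\bar z+t_nd+t_n^2(x_n,y_n)\in\operatorname{gph}F$, the sequence $(y_n)$ has a cluster point.
2. $F$ is second-order compactly approximable if for each $x\in X$ there are a nonempty compact set $L\subset Y$ and a function $r$, with $r(t,x')\to0$ as $(t,x')\to(0^+,x)$, such that
$$F(\bar x+t\bar u+t^2x')\subset\bar y+t\bar v+t^2\bigl(L+r(t,x')B_Y\bigr)$$
for small $t>0$ and $x'$ near $x$. Here $B_Y$ is the closed unit ball.

For a cone $K$, we say that $G$ is $K$-dominated by a map $M$ near $\bar x$ if $G(a)\subset M(a)+K$ for all $a$ near $\bar x$. A map $f$ is $C$-convex if $f((1-s)p+sq)\in(1-s)f(p)+sf(q)-C$ for all $p,q$ and all $s\in[0,1]$.

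**Theorem 4.4.** *Let $K\subset C$ be a closed convex cone, and let $M:X\rightrightarrows Y$ satisfy $\operatorname{gph}M\subset\operatorname{gph}G$. Suppose that $G$ is $K$-dominated by $M$ near $\bar x$ and that one of the following holds:*

(i) *$M$ is second-order directionally compact;*

(ii) *$M$ is second-order compactly approximable;*

(iii) *$Y$ is finite dimensional, $K=C$, and $G$ is given by (1.1), where $H$ has convex values in a normed space and $f$ is continuous and $C$-convex.*

*Then $\operatorname{Min}_K D^2G(x)\subset D^2M(x)$ for every $x\in X$.*

*Proof.* Let $y\in\operatorname{Min}_K D^2G(x)$. Choose $t_n\downarrow0$ and $(x_n,y_n)\to(x,y)$ with $y_n\in G_n$, where

$$a_n=\bar x+t_n\bar u+t_n^2x_n,\qquad G_n=t_n^{-2}\bigl(G(a_n)-\bar y-t_n\bar v\bigr).$$

Define $M_n\subset G_n$ from $M$ in the same way. For large $n$, domination provides $m_n\in M_n\cap(y_n-K)$.

Every cluster point of a sequence $g_n\in G_n\cap(y_n-K)$ lies in

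$$D^2G(x)\cap(y-K)=\{y\}.\tag{4.2}$$

It therefore suffices to show that $(m_n)$ has a cluster point, since that point equals $y$ and belongs to $D^2M(x)$. Under (i) this is the hypothesis. Under (ii) it holds because the distance from $m_n$ to a compact set tends to zero.

Under (iii), if there is no cluster point, then $\|m_n-y_n\|\to\infty$. Let $w_n,w_n'\in H(a_n)$ correspond to $y_n$ and $m_n$ through (1.1). The continuous path

$$\gamma_n(s)=t_n^{-2}\bigl(f((1-s)w_n+sw_n',a_n)-\bar y-t_n\bar v\bigr),\qquad 0\le s\le1,$$

joins $y_n$ to $m_n$ in $G_n$. It satisfies $\gamma_n(s)\in(1-s)y_n+sm_n-C\subset y_n-C$. For large $n$ it passes through a point $g_n$ with $\|g_n-y_n\|=1$. The bounded sequence $(g_n)$ has a cluster point at distance $1$ from $y$, contrary to (4.2). $\square$

Case (iii) with $M=Q$ gives [6, Theorem 4.20], and the path argument is taken from the proof given there (see also [11]). Cases (i) and (ii) avoid the derivatives of $G+C$ used in [6].

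For proper minimality we need, as does [6], a classical density theorem (see [5] and [8, Chapter 3]). Let $Y$ be finite dimensional. Call $A\subset Y$ $C$-closed if $A+C$ is closed. Call it $C$-bounded if no nonzero element of $-C$ is a limit of vectors $s_na_n$ with $s_n\downarrow0$ and $a_n\in A$. The theorem states that $\operatorname{Min}_CA\subset\operatorname{cl}\operatorname{PMin}_CA$ whenever $A$ has both properties.

**Corollary 4.5.** *The following hold for every $x\in X$.*

1. *If $Q$ satisfies* (i) *or* (ii) *and $C$-dominates $G$ near $\bar x$, then $\operatorname{Min}_CD^2G(x)\subset D^2Q(x)$.*
2. *Let $K\subset\operatorname{int}C\cup\{0\}$ be a closed convex cone. If $R$ satisfies* (i) *or* (ii) *and $K$-dominates $G$ near $\bar x$, then $\operatorname{WMin}_CD^2G(x)\subset D^2R(x)$.*
3. *Under the assumptions of part 1, if $Y$ is finite dimensional and the values of $G$ near $\bar x$ are $C$-closed and $C$-bounded, then $\operatorname{PMin}_CD^2G(x)\subset D^2P(x)$.*

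*Proof.* Part 1 is Theorem 4.4 with $M=Q$ and $K=C$. For part 2, take $M=R$ and note that weakly $C$-minimal points are $K$-minimal. For part 3, the density theorem gives $Q(a)\subset\operatorname{cl}P(a)$ near $\bar x$. Moving the points in Definition 2.1 by $o(t_n^2)$ then shows that $D^2Q(x)\subset D^2P(x)$. Since properly minimal points are minimal, part 1 finishes the proof. $\square$

Corollary 4.5 differs from [6, Theorem 4.5] in two respects. First, its part 2 imposes compactness on $R$, whereas the printed statement imposes it on $Q$. Compactness of $G$ would suffice, since $R$ inherits it, but compactness of $Q$ does not.

**Example 4.6.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $K=\mathbb R_+(1,1)$ and $\bar z=d=0$. Put $G(0)=\{0\}$ and $G(x)=\{0\}\cup(\mathbb R\times\{-1\})$ for $x\ne0$. The graph of $Q$ is $\{0\}$, so $Q$ satisfies (i) and (ii). For $x\neq0$ we have $R(x)=\mathbb R\times\{-1\}$, and $G$ is $K$-dominated by $R$. Nevertheless $D^2G(1)=\{0\}$ and $D^2R(1)=\emptyset$.

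Second, [6, Theorem 4.5] offers the alternative hypothesis

$$D_S^2G(0)\cap(-C\setminus\{0\})=\emptyset.\tag{4.3}$$

Here $y\in D^2_SG(x)$ means that there are $\alpha_n,\beta_n>0$ and $z_n\in\operatorname{gph}G$, with first components tending to $\bar x$, such that

$$\alpha_n(z_n-\bar z)\to d\qquad\text{and}\qquad\beta_n\bigl(\alpha_n(z_n-\bar z)-d\bigr)\to(x,y).\tag{4.4}$$

We have omitted this alternative because it does not imply the conclusions.

**Example 4.7.** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $G(x)=\{0,-|x|\}$, $\bar z=0$ and $d=(1,0)$. The first limit in (4.4) forces $z_n$ onto the horizontal axis for large $n$, so (4.3) holds. The maps $P$, $Q$ and $R$ all equal $x\mapsto\{-|x|\}$ and dominate $G$. Their second-order derivatives have empty values, whereas $D^2G(x)=\{0\}$ for every $x$.

**Remark 4.8.** Condition (4.3) can replace (i)–(iii) in Theorem 4.4 if $\{c\in C\mid\|c\|=1\}$ is compact and $D^2_SG$ is enlarged by deleting the first requirement in (4.4). Indeed, bounded subsets of $C$ are then relatively compact. If $(m_n)$ has no cluster point, it follows that $\rho_n=\|y_n-m_n\|\to\infty$. Along a subsequence, $(x_n,m_n)/\rho_n\to(0,-c)$ for a unit vector $c\in C$. The choices $z_n=\bar z+t_nd+t_n^2(x_n,m_n)$, $\alpha_n=1/t_n$ and $\beta_n=1/(t_n\rho_n)$ now contradict the strengthened condition.

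## 5. Conclusion

The convex sensitivity theorem of Khan and Ward follows, with none of its hypotheses strengthened, from two facts. Points strictly above a normally minimal point at an interior parameter are interior to the convex epigraph. Points of the graph of the perturbation map never are. When the assumptions of Theorem 4.1(a) hold together with those of Theorem 4.4 for $M=Q$ and $K=C$, the two inclusions give $D^2Q(x)=\operatorname{Min}_CD^2G(x)$ for every $x\in X$.

## References

[1] T. Amahroq and L. Thibault, *On proto-differentiability and strict proto-differentiability of multifunctions of feasible points in perturbed optimization problems*, Numer. Funct. Anal. Optim. 16 (1995), 1293–1307.

[2] N. X. D. Bao and T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, preprint, arXiv:2606.28965, 2026.

[3] E. M. Bednarczuk and W. Song, *Contingent epiderivative and its applications to set-valued optimization*, Control Cybernet. 27 (1998), 375–386.

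[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] M. I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl. 36 (1982), 387–407.

[6] A. A. Khan and D. E. Ward, *Toward second-order sensitivity analysis in set-valued optimization*, J. Nonlinear Convex Anal. 13 (2012), 65–83.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[8] Y. Sawaragi, H. Nakayama and T. Tanino, *Theory of Multiobjective Optimization*, Academic Press, Orlando, 1985.

[9] D. S. Shi, *Contingent derivative of the perturbation map in multiobjective optimization*, J. Optim. Theory Appl. 70 (1991), 385–396.

[10] T. Tanino, *Sensitivity analysis in multiobjective optimization*, J. Optim. Theory Appl. 56 (1988), 479–499.

[11] T. Tanino, *Stability and sensitivity analysis in convex vector optimization*, SIAM J. Control Optim. 26 (1988), 521–536.

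[12] Q. L. Wang and S. J. Li, *Second-order contingent derivative of the perturbation map in multiobjective optimization*, Fixed Point Theory Appl. 2011, Article ID 857520.
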